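# From Pairwise Separation to Parameter Recovery in Overcomplete POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial guarantees for recovering an overcomplete POMDP usually assume that large matrices of multi-step probabilities are well conditioned, or derive this from sparsity, randomness, or high Kruskal rank. We show that, for a broad class of dynamics, it suffices that every two states have observation laws at total variation distance at least $\Delta$. The dynamics enter through a quantity $k$ that we call the inversion degree. It is bounded, for example, when every state persists with probability at least $0.51$. We recover all kernels from one trajectory in polynomial time, with exponent $O(k/\Delta^2)$. The number of states $S$ may be exponential in the number of observations, and individual actions may have singular transition kernels. The same constants convert the likelihood gap of any candidate into a bound on its parameter error. For fixed small $\Delta$, an exponent linear in $k$ is necessary. A bounded inverse cannot replace bounded inversion degree: chains close to a permutation can require $\exp(\widetilde\Omega(\sqrt S))$ observations.

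## 1 Introduction

In a partially observable Markov decision process (POMDP), an agent acts on a hidden state and receives noisy observations of it. Model-based learning estimates the transition and observation kernels, which can then be used for filtering and planning. A hidden Markov model (HMM) is the case of a single action.

When the observation laws of the states are linearly independent and the transitions are invertible, both spectral and likelihood methods recover the kernels. An *overcomplete* model has more states than observations, so linear independence is impossible. The missing information must come from several observations, during which the hidden state keeps moving.

### 1.1 Motivation

The qualitative theory needs little. An ergodic HMM is identifiable if its transition matrix is invertible and its observation laws are pairwise distinct (Alexandrovich et al., 2016).

The quantitative theory needs more. Zhang et al. (2026) convert likelihood gaps into kernel errors for overcomplete POMDPs under two further assumptions. *Multi-step observability* requires a future of fixed length $m$ to distinguish all mixtures of states. *Backward excitation* is a corresponding requirement on the past. Neither can be read off from the kernels. Their bound contains a factor $|\Omega|^{m/2}$, and it does not supply an efficient estimator.

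They also show that, without backward excitation, recovery can require $\exp(\Omega(S))$ observations. In their example, however, neighboring states have observation laws only about $1/S$ apart. This leaves a basic question: when does pairwise separation alone make an overcomplete POMDP recoverable with polynomial data and computation?

### 1.2 Related work

**Spectral methods.** Simultaneous diagonalization and related methods handle linearly independent observation laws (Chang, 1996; Mossel and Roch, 2005; Hsu et al., 2012; Azizzadenesheli et al., 2016). For overcomplete HMMs, Bhaskara et al. (2014) prove polynomial identifiability when the observation matrix has robust Kruskal rank proportional to $S$. Sharan et al. (2017) treat random observation laws with sparse, well-conditioned transitions that put little mass on short cycles. Bhaskara et al. (2019) treat smoothed models, with running-time exponent $O(\log S/\log|\Omega|)$. Our theorem allows worst-case separated observation laws, dense transitions, and heavy self-loops.

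**Likelihood-based methods.** The closest work is Zhang et al. (2026). Appendix F uses their passage from likelihood to predictive distributions, their multiplicative discretization, and their concentration argument for beliefs. Our first lower bound extends the moment cancellation in their hard instance. Abraham et al. (2023) and Pham et al. (2026) study vanishing separation, for two-state and Gaussian HMMs respectively. Our concern is the dependence on the number of states.

**Mixtures and sequence models.** We reduce to mixtures in which several observations share a component, as in Rabani et al. (2014). Liu and Li (2022) use moments of logarithmic order in polynomial time for separated Gaussian mixtures. Our signed averages resemble quasi-probability error cancellation (Temme et al., 2017), truncated by total degree as in Smolyak (1963). Solving a convex program along each sequence to prevent error growth follows Liu and Moitra (2024) and Golowich et al. (2025). The latter also enlarge a set of tests by a determinant argument. Both works query the model at chosen histories, whereas we observe one trajectory.

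### 1.3 Contributions

**Polynomial-time recovery from pairwise separation.** For bounded inversion degree and constant separation, Theorem 3.9 recovers all kernels in polynomial time. To our knowledge, this is the first such guarantee for worst-case observation laws with exponentially more states than observations.

**Likelihood convergence without observability or excitation assumptions.** Theorem 3.10 bounds the error of every $S$-state candidate by its likelihood gap. Only the policy-averaged transition matrix needs to be invertible.

**The inversion degree determines the worst-case exponent.** Theorem 3.13 shows that the complexity is $S^{\Theta(k)}$ at fixed small separation. Theorem 3.14 shows that a bounded inverse is insufficient, even at constant separation.

### 1.4 Paper organization

Section 2 fixes notation. Section 3 gives the upper bounds and then the lower bounds. Sections 4 and 5 discuss the results and their limits. The proofs are in the appendices.

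## 2 Problem setup

There are $S\ge2$ states, a finite action set $\mathcal A$, and an observation set $\Omega$ of size $q$. At time $t$, the state $s_t$ emits $o_t\sim O_{s_t}$, the agent plays $a_t$, and $s_{t+1}\sim T^{a_t}(s_t,\cdot)$. Transition matrices are row-stochastic. Let $O$ have rows $O_s$, and let $D_o=\operatorname{diag}(O_s(o))_s$.

A parameter $\theta$ consists of these kernels and an arbitrary initial law. Unmarked kernels belong to the true parameter $\theta^*$. We observe one trajectory of length $n$. Its log-likelihood, with the policy factors omitted, is $\ell_n(\theta)$.

Error is measured by

$$
\operatorname{dist}(\theta^*,\theta')=\min_P\Big(\|PO-O'\|_{1,\mathrm{ent}}+\max_a\|PT^aP^\top-T'^a\|_{1,\mathrm{ent}}\Big),
$$

where $P$ ranges over permutation matrices and $\|\cdot\|_{1,\mathrm{ent}}$ sums the absolute entries. We write $\|X\|_\infty$ for the largest absolute row sum and $\sigma_S(X)$ for the $S$th singular value. The letters $c,C$ denote positive universal constants. Running time counts real arithmetic operations.

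## 3 Main result

### 3.1 Recovery from pairwise separation

**Assumption 3.1.** Actions are drawn independently from a known law $\pi$ with $\pi(a)\ge\pi_{\min}>0$. The matrix $T=\sum_a\pi(a)T^a$ has a stationary law $d$ with entries at least $d_{\min}>0$. Every row of $T^{t_{\rm mix}}$ is within total variation $1/4$ of $d$.

**Assumption 3.2.** $\operatorname{TV}(O_s,O_{s'})\ge\Delta$ for all $s\ne s'$.

The third assumption is a quantitative form of invertibility.

**Assumption 3.3 (Inversion degree at most $k$).** There is a real polynomial $r$ of degree at most $k$, with absolute coefficients summing to at most $2^k$, such that

$$r(0)=1,\qquad \|r(T)\|_\infty\le\tfrac14 .$$

Since $1-r(z)$ is divisible by $z$, this implies $\|T^{-1}\|_\infty\le2^{k+1}$. Conversely, every invertible $T$ has finite inversion degree by the Cayley–Hamilton theorem. In many cases $k$ does not depend on $S$.

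**Proposition 3.4.** Assumption 3.3 holds in each case below, with $r$ depending only on the constants shown.

1. $T(s,s)\ge\frac12+\sigma$ for all $s$. Here $k=\lceil1/\sigma\rceil$.
2. $T=\sigma I+(1-\sigma)W$, where $0<\sigma\le1$, $W$ is stochastic, and $\|W^j-W^{j+1}\|_\infty\le\sigma^j/4$. Here $k=1+j\lceil\log_2(1+1/\sigma)\rceil$.
3. $T$ is the time-one matrix of a continuous-time chain with exit rates at most $3$. Here $k$ is a universal constant.

*Proof.* See Appendix A. ∎

The threshold $1/2$ in the first case cannot be lowered. A two-state chain with all entries $1/2$ produces independent observations and is not identifiable.

We first show how to imitate repeated observations of a state that does not move. A *test* of length $m$ is a possibly randomized map $\psi:\Omega^m\to[-1,1]$. For $h=o_1\cdots o_m$, let $v_h(s)=\prod_iO_s(o_i)$. The *profile* of $\psi$ is

$$[\psi]=\sum_h\mathbb E[\psi(h)]\,v_h\in\mathbb R^S .$$

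Thus $[\psi](s)$ is the mean of the test on $m$ independent draws from $O_s$.

**Lemma 3.5.** Let $m\ge1$, $\tau\in(0,1)$, and $w=k(3m+\lceil\log_2(1/\tau)\rceil)$. There are coefficients $\alpha_{\mathbf j}$, indexed by positive integers $j_1,\dots,j_m$ with sum at most $w$, such that $\sum|\alpha_{\mathbf j}|\le4^w$ and every test of length $m$ satisfies

$$
\Big\|\sum_{\mathbf j}\alpha_{\mathbf j}\sum_h\mathbb E[\psi(h)]\,D_{o_1}T^{j_1}\cdots D_{o_m}T^{j_m}-\operatorname{diag}[\psi]\Big\|_\infty\le\tau. \tag{1}
$$

The coefficients are computable from $r,m,\tau$ in time $2^{O(w)}$.

*Proof.* See Appendix B. ∎

All lags in (1) are positive, so they can be read from the trajectory. Define

$$
\psi^+_t=\sum_{\mathbf j}\alpha_{\mathbf j}\,\psi(o_t,o_{t+j_1},\dots,o_{t+j_1+\dots+j_{m-1}}),\qquad
\psi^-_t=\sum_{\mathbf j}\alpha_{\mathbf j}\,\psi(o_{t-j_1-\dots-j_m},\dots,o_{t-j_m}).
$$

Both are bounded by $4^w$. Multiplying the matrix in (1) by $\mathbf 1$ on the right, or by $d^\top$ on the left, gives for the stationary process

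$$
\big|\mathbb E[\psi_t^+\mid s_t=s]-[\psi](s)\big|\le\tau,\qquad
\big|\mathbb E[\psi_t^-\mathbf 1\{s_t=s\}]-d(s)[\psi](s)\big|\le\tau. \tag{2}
$$

A motionless state can be recognized from $L=\lceil4\Delta^{-2}\log(4S)\rceil$ observations. Enumerating all $q^L$ words would take superpolynomial time, so we construct a small set of tests adaptively. Write $\langle x,y\rangle=\sum_sd(s)x(s)y(s)$.

**Lemma 3.6.** For some $K_0=(qL/d_{\min})^{C}$, there is an algorithm with the following properties. It runs in time $K_0$. It asks for values $\langle\mathbf 1,[\psi]\rangle$, to accuracy $1/K_0$, of tests of length at most $2L+4$. It returns $N\le K_0$ tests of length $L$ whose profile matrix $V=([\psi_1],\dots,[\psi_N])$ satisfies $\sigma_S(V)\ge1/K_0$. Every test involved can be evaluated in time $K_0$.

*Proof.* See Appendix C. ∎

Apply Lemma 3.5 to these tests with $\tau=d_{\min}/(2K_0\sqrt{SN})$. Collect their backward and forward versions into vectors $\beta_t,\varphi_t\in\mathbb R^N$, using independent internal randomness for each evaluation. For the stationary process, put

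$$B=\mathbb E[\beta_te_{s_t}^\top],\qquad F(s,\cdot)=\mathbb E[\varphi_t^\top\mid s_t=s].$$

**Lemma 3.7.** The entries of $B$ and $F$ are bounded by $2$, and $\sigma_S(B),\sigma_S(F)\ge d_{\min}/(2K_0)$.

*Proof.* By (2), $F$ and $B$ are entrywise within $\tau$ of $V$ and $V^\top\operatorname{diag}(d)$. These perturbations have spectral norm at most $\tau\sqrt{SN}$. ∎

Bounded statistics of a short future and a short past therefore detect every direction of the state space. This takes the place of the observability and excitation assumptions.

Call the array $\big(B\mathbf 1,\;BF,\;(BD_oT^aF)_{a,o}\big)$ the *moments* of $(B,F,\theta^*)$. By the Markov property, it is the stationary mean of

$$
\Big(\beta_t,\;\;\beta_t\varphi_t^\top,\;\;\Big(\tfrac{\mathbf 1\{o_t=o,\,a_t=a\}}{\pi(a)}\,\beta_t\varphi_{t+1}^\top\Big)_{a,o}\Big). \tag{3}
$$

**Lemma 3.8.** Let $B\in\mathbb R^{N\times S}$ and $F\in\mathbb R^{S\times N}$ be any matrices of rank $S$. Suppose $K_1$ bounds $N,q,|\mathcal A|,1/\Delta$, the singular values of $B,F,T$, and the reciprocals of those singular values. Suppose an array is entrywise within $\eta\le K_1^{-C}$ of the moments of $(B,F,\theta^*)$.

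1. In time $K_1^C\log(2/\delta)$ one can compute from it kernels within distance $K_1^C\eta$ of $\theta^*$, with probability at least $1-\delta$.
2. If the array equals the moments of some $(B',F',\theta')$ with $S$ states, then $\operatorname{dist}(\theta^*,\theta')\le K_1^C\eta$.

*Proof.* See Appendix D. ∎

For a sufficiently large universal $C$, define

$$K=S^{Ck/\Delta^2}\,(q/d_{\min})^{Ck}\,\pi_{\min}^{-C}.$$

**Theorem 3.9.** Suppose Assumptions 3.1–3.3 hold, and let $\varepsilon,\delta\in(0,1)$. There is an algorithm that is given $S$, $r$, the constants in the assumptions, and one trajectory of length

$$n\ge K\,t_{\rm mix}\,\varepsilon^{-2}\log^2\!\big(2/(\varepsilon\delta)\big).$$

It runs in time $Kn$ and returns $\hat\theta$ with $\operatorname{dist}(\theta^*,\hat\theta)\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix E. ∎

The next theorem needs no knowledge of $r$. Its candidates need not satisfy any of the assumptions.

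**Theorem 3.10.** Suppose Assumptions 3.1–3.3 hold and $n\ge Kt_{\rm mix}\log(2t_{\rm mix}/\delta)$. With probability at least $1-\delta$, every $S$-state parameter $\theta$ satisfies

$$
\operatorname{dist}(\theta^*,\theta)\le K\sqrt{\frac{\big(\ell_n(\theta^*)-\ell_n(\theta)\big)_++\log(n/\delta)}{n}} .
$$

*Proof.* See Appendix F. ∎

**Corollary 3.11.** Fix $\sigma,\Delta>0$. Suppose Assumption 3.2 holds and one known action keeps every state in place with probability at least $\frac12+\sigma$. Play it with probability $1-\sigma/2$, and otherwise play uniformly. If the resulting chain is irreducible, all kernels can be recovered in time polynomial in $S,q,|\mathcal A|,1/d_{\min},t_{\rm mix},1/\varepsilon$, and $\log(1/\delta)$. No rank condition is needed on the other actions.

*Proof.* The averaged chain has $T(s,s)\ge\frac12+\frac\sigma2$. Apply Proposition 3.4 and Theorem 3.9. ∎

**Remark 3.12.** Assumption 3.3 may instead be imposed in the operator norm of $L^2(d)$. The exponent of $S$ in $K$ is then multiplied by $\log_2(2\chi)$, where $\chi=\min_\nu\max_s\sum_oO_s(o)^2/\nu(o)\le q$ and $\nu$ ranges over laws on $\Omega$ (see Appendix B). This covers reversible chains with all eigenvalues at least $\sigma$ in modulus, using $r(z)=(1-z^2)^{\lceil2/\sigma^2\rceil}$.

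### 3.2 Lower bounds

Both lower bounds concern HMMs and allow unlimited computation. An estimator *has accuracy $\varepsilon$* on a model if its error is at most $\varepsilon$ with probability at least $3/4$.

**Theorem 3.13.** Let $k\ge3$ and $\Delta\le1/24$. For infinitely many $S$, there are two HMMs satisfying Assumptions 3.1–3.3, with $q\le S$, $d_{\min}\ge1/(4S)$, and $t_{\rm mix}\le2$, such that accuracy $\Delta$ on both requires

$$n\ge\tfrac12\,S^{\,ck/(\Delta\log(1/\Delta))}.$$

*Proof.* See Appendix G. ∎

On this class, Theorem 3.9 gives $S^{O(k/\Delta^2)}$. The linear dependence of the exponent on $k$ is therefore optimal.

By Proposition 3.4, every chain near the identity has bounded inversion degree. A chain near another permutation is equally well conditioned in $\|\cdot\|_\infty$, but it can be far harder to recover.

**Theorem 3.14.** Fix $\alpha\in(0,1/8]$. For infinitely many $S$, there are two HMMs with

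$$q=O(\log S),\qquad\Delta=\alpha/8,\qquad d_{\min}\ge\alpha/(2S),\qquad t_{\rm mix}=O(1/\alpha),$$

whose transition matrices are within $4\alpha$ of a permutation matrix in $\|\cdot\|_\infty$. In particular, $\|T^{-1}\|_\infty\le2$. Accuracy $\alpha/5$ on both requires $n\ge\frac12\exp\big(c\alpha\sqrt{S/\log S}\big)$.

*Proof.* See Appendix G. ∎

## 4 Discussion

A trajectory gives access only to positive powers of $T$. If their signed combinations approximate the identity, the learner can imitate $m$ observations of a single state at cost $2^{O(km)}$. At constant separation, $m=O(\log S)$ is enough, so the cost is polynomial. Observability and backward excitation then both follow from (1). Theorem 3.14 shows that this requires more than the existence of a bounded inverse.

## 5 Limitations and future work

The dependence of the exponent on separation lies between $1/(\Delta\log(1/\Delta))$ and $1/\Delta^2$. We have not closed this gap. The results also do not subsume those of Zhang et al. (2026), which allow inverse-polynomial separation once observability and excitation are assumed.

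The algorithm is given $r$, and its polynomial is far too large for practical use. The behavior policy ignores the observations. Whether feedback can lower the exponent remains open.

## Appendix A

We prove Proposition 3.4. In the first case, $\|I-T\|_\infty\le1-2\sigma$, so $r(z)=(1-z)^k$ gives $\|r(T)\|_\infty\le e^{-2}$.

In the second case, take $r(z)=(1-z)(1-z/\sigma)^j$. Then $r(T)$ is $W^j-W^{j+1}$ times a scalar of modulus at most $\sigma^{-j}$.

In the third case, $T=f(W)$ for a stochastic matrix $W$, where $f(\zeta)=e^{3(\zeta-1)}$. The image of the disc $|\zeta|\le1.04$ lies in a compact annular sector with $|\arg z|\le3.12$. The union of this sector with $\{0\}$ has connected complement. Runge's theorem therefore gives a polynomial $r$ with $r(0)=1$ and $|r|\le1/104$ on the sector. By symmetry, we may take its coefficients real.

By Cauchy's estimates, the absolute Taylor coefficients of $r\circ f$ sum to at most $\frac1{104}\sum_{i\ge0}1.04^{-i}=\frac14$. Since $\|W^i\|_\infty=1$, we get $\|r(T)\|_\infty\le\frac14$. ∎

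## Appendix B

We prove Lemma 3.5. Consider the multilinear map

$$\Gamma(X^{(1)},\dots,X^{(m)})=\sum_h\mathbb E[\psi(h)]\,D_{o_1}X^{(1)}\cdots D_{o_m}X^{(m)}.$$

Since $\sum_oD_o=I$, its entries are bounded in modulus by those of $|X^{(1)}|\cdots|X^{(m)}|$, with absolute values taken entrywise. Hence

$$\|\Gamma(X^{(1)},\dots,X^{(m)})\|_\infty\le\prod_i\|X^{(i)}\|_\infty. \tag{4}$$

Also, $\Gamma(I,\dots,I)=\operatorname{diag}[\psi]$.

For $i\ge0$, let $X_i=(I-r(T))\,r(T)^i$. This is a polynomial in $T$ with no constant term. Moreover, $\|X_i\|_\infty\le\frac54\,4^{-i}$ and $\sum_iX_i=I$. Therefore

$$\operatorname{diag}[\psi]=\sum_{i_1,\dots,i_m\ge0}\Gamma(X_{i_1},\dots,X_{i_m}).$$

Keep the terms with $i_1+\dots+i_m\le J$, where $J=2m+\lceil\log_2(1/\tau)\rceil$. By (4), the discarded terms have total norm at most

$$2^{-J}\Big(\tfrac54\sum_{i\ge0}2^{-i}\Big)^m=2^{-J}(5/2)^m\le\tau .$$

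At most $2^{J+m}$ terms remain. Expand each into terms $\Gamma(T^{j_1},\dots,T^{j_m})$. All exponents are positive, their sum is at most $k(J+m)=w$, and the absolute coefficients of each expansion sum to at most $2^w$. Collecting terms defines $\alpha_{\mathbf j}$, with $\sum|\alpha_{\mathbf j}|\le2^{J+m+w}\le4^w$. There are at most $2^w$ possible vectors $\mathbf j$, which gives the running time. ∎

For Remark 3.12, Cauchy–Schwarz gives $\sum_o\|D_oy\|\le\sqrt\chi\,\|y\|$ in $L^2(d)$. So (4) holds in the $L^2(d)$ operator norm with an extra factor $\chi^{m/2}$. Passing back to $\|\cdot\|_\infty$ costs $d_{\min}^{-1/2}$. It therefore suffices to run the construction with $\tau\sqrt{d_{\min}}\,\chi^{-m/2}$ in place of $\tau$. The only other use of Assumption 3.3 is the bound on $T^{-1}$, which also loses at most $d_{\min}^{-1/2}$.

## Appendix C

We prove Lemma 3.6. Here "polynomial" means bounded by a fixed power of $qL/d_{\min}$. Note that $S\le1/d_{\min}$. On $\mathbb R^S$, norms and adjoints refer to $\langle\cdot,\cdot\rangle$. Coefficient vectors have the Euclidean norm $|\cdot|$.

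Set $\xi=d_{\min}^2/(32qL)$. An inverse-polynomial $\gamma\in(0,1)$ is fixed in Step 3.

The algorithm keeps a pool of $N$ tests of length at most $L$, beginning with the constant test $1$. Let $V$ be its profile matrix, and put

$$\Sigma=VV^*+\gamma^2I,\qquad\|z\|_\Sigma^2=\langle z,\Sigma z\rangle .$$

Let $Y$ have the columns $[\psi_i]$, $D_o[\psi_i]$, and $D_o^2[\psi_i]$, for all $i$ and $o$. There are at most $3qN$ of them.

Multiplying two tests run on disjoint symbols multiplies their profiles entrywise. Thus each entry of $Y^*Y$ is one query of length at most $2L+4$. Every accuracy requirement below is met by an inverse-polynomial query tolerance.

Steps 1–3 describe a subroutine. Its input is a law $Q$ on $\Omega^t$, with $t\le L$, whose conditional probabilities are computable and at least $\xi$.

**Step 1: A least-squares problem along a word.** Fix $h=o_1\cdots o_t$, with prefixes $h_j$. Define

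$$E_j=\frac{D_{o_j}}{Q(o_j\mid h_{j-1})},\qquad u_j=E_j\cdots E_1\mathbf 1=\frac{v_{h_j}}{Q(h_j)} .$$

Each $E_j$ is self-adjoint, with norm at most $1/\xi$. For $c=(c_0,\dots,c_t)$ with $c_j\in\mathbb R^N$, put

$$\rho_j=Vc_j-E_jVc_{j-1},\qquad J(c)=|c|^2+\gamma^{-2}\sum_{j=1}^t\|\rho_j\|^2 .$$

An estimate of $Y^*Y$ gives, for every $h$, a form $\hat J(c)=J(c)+c^\top\mathcal Ec$, where $\mathcal E$ is symmetric with norm at most $\frac12$. Minimize $\hat J$ subject to $c_0=e_1$, so that $Vc_0=\mathbf 1$. Let $c$ denote the minimizer and $Z^2$ the minimum. Then

$$1\le|c|^2\le J(c)\le2Z^2. \tag{5}$$

Put $y_j=\gamma^{-2}\rho_j$. Put $z_j=E_{j+1}y_{j+1}-y_j$ for $1\le j<t$, and $z_t=-y_t$. Stationarity in $c_j$ reads $V^*z_j=c_j+(\mathcal Ec)_j$. By (5), $|V^*z_j|\le3Z$ and $\gamma\|z_j\|\le2Z/\xi$. Hence

$$\|z_j\|_\Sigma\le3Z/\xi. \tag{6}$$

Euler's identity for the quadratic form $\hat J$ gives $Z^2=1+c_0^\top(\mathcal Ec)_0-\langle y_1,u_1\rangle$. The sum $\sum_j\langle z_j,u_j\rangle$ telescopes to $-\langle y_1,u_1\rangle$. Using (5) again,

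$$\sum_{j=1}^t\langle z_j/Z,\,u_j\rangle\ge Z-3. \tag{7}$$

**Step 2: A large minimum produces a new test.** The definition of $z_j$ gives explicit coefficients $a_j$ with $z_j/Z=Ya_j$ and $|a_j|\le6(\gamma\xi)^{-2}$. Let $\lambda=(\gamma\xi)^4/36$. From the estimate of $Y^*Y$, compute a symmetric matrix $\Lambda$ with

$$Y^*\Sigma Y+\tfrac\lambda3I\preceq\Lambda\preceq Y^*\Sigma Y+\lambda I .$$

By (6), $|\Lambda^{1/2}a_j|\le4/\xi$. The vectors $g_i=Y\Lambda^{-1/2}e_i$ satisfy $\|g_i\|_\Sigma\le1$ and $z_j/Z=\sum_i(\Lambda^{1/2}a_j)_i\,g_i$.

Define a test $\phi_{j,i}$ of length $j$ as follows. Given $h_j$, draw the rest of $h$ from $Q(\cdot\mid h_j)$, solve the problem of Step 1, and output $\frac\xi4(\Lambda^{1/2}a_j)_i$.

Now average (7) over $h\sim Q$. The probability $Q(h_j)$ cancels the denominator of $u_j$, leaving

$$\mathbb E_QZ\le3+\frac4\xi\sum_{j,i}\langle g_i,[\phi_{j,i}]\rangle. \tag{8}$$

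Each summand is a linear combination of queries with known, polynomially bounded coefficients. Estimate each summand to within $1$. If some estimate exceeds $2$, add that test to the pool and return to Step 1.

An added test has $\|[\phi]\|_{\Sigma^{-1}}\ge\langle g_i,[\phi]\rangle\ge1$, so it at least doubles $\det\Sigma$. The eigenvalues of $\Sigma$ lie in $[\gamma^2,N+1]$. Thus $2^{N-1}\le((N+1)/\gamma^2)^S$. Over all calls to the subroutine, the pool size therefore stays below some $N_0=O(S\log(S/\gamma))$.

If no estimate exceeds $2$, the subroutine stops. Then (8) gives

$$\mathbb E_QZ\le R,\qquad R=40qLN_0/\xi .$$

**Step 3: A small minimum gives an accurate vector.** We have

$$Vc_t-u_t=\sum_{j=1}^tE_t\cdots E_{j+1}\rho_j .$$

The norm of $E_t\cdots E_{j+1}$ is at most its trace, which has mean $S$ under $Q$. By Markov's inequality, with $Q$-probability at least $1-\xi$,

$$Z\le2R/\xi\qquad\text{and}\qquad\sum_j\|E_t\cdots E_{j+1}\|\le2LS/\xi .$$

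Call such words *good*. Choose $\gamma\le\xi^3/(6RLS)$. An inverse-polynomial choice exists because $R$ is logarithmic in $1/\gamma$. By (5), good words satisfy

$$|c_t|\le3R/\xi,\qquad\|Vc_t-v_h/Q(h)\|\le\xi. \tag{9}$$

**Step 4: Constructing the sampling law.** Let $P_t(h)=\langle\mathbf 1,v_h\rangle$, a probability law on $\Omega^t$. We build laws $Q_t$ close to $P_t$, starting from the empty word.

Given $Q_{t-1}$, append a uniform symbol to obtain $Q$, and run the subroutine. Let $\hat p(h)$ be $Q(h)$ times the positive part of the estimate of $\langle\mathbf 1,Vc_t\rangle$. On good words, (9) and a small query tolerance give $|\hat p(h)-P_t(h)|\le2\xi Q(h)$.

For a prefix $h'$, normalize $\hat p(h'o)$ over $o$ to get a law $\hat p(\cdot\mid h')$. Use the uniform law if all these values vanish. Extend $Q_{t-1}$ by

$$Q_t(o\mid h')=(1-q\xi)\,\hat p(o\mid h')+\xi .$$

Prefixes with some extension that is not good have $Q_{t-1}$-probability at most $q\xi$. For every other prefix of positive $P_{t-1}$-probability,

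$$\operatorname{TV}\big(Q_t(\cdot\mid h'),P_t(\cdot\mid h')\big)\le q\xi+2\xi\,Q_{t-1}(h')/P_{t-1}(h').$$

Couple the prefixes maximally, and sum this bound with weights $\min(P_{t-1},Q_{t-1})$. Since $q\ge2$, we obtain

$$\operatorname{TV}(P_t,Q_t)\le\operatorname{TV}(P_{t-1},Q_{t-1})+3q\xi .$$

Hence $\operatorname{TV}(P_L,Q_L)\le3qL\xi$.

Each stage stores its numerical estimates. Computing all conditional probabilities along a word then takes at most $qL$ least-squares solves. It never evaluates an earlier test. All tests can therefore be evaluated in polynomial time.

**Step 5: The profiles span.** Run the subroutine once more, on $Q_L$. Fix a state $s$ and draw $h\sim O_s^{\otimes L}$. Consider three events.

- The word is not good. Since $d_{\min}O_s^{\otimes L}\le P_L$, this has probability at most $(3qL\xi+\xi)/d_{\min}\le\frac18$.
- $Q_L(h)>4v_h(s)$. By Markov's inequality, this has probability at most $\frac14$.
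- $v_h(s')>v_h(s)/(4S)$ for some $s'\ne s$. Separation gives $\sum_o\sqrt{O_s(o)O_{s'}(o)}\le e^{-\Delta^2/2}$. Markov's inequality for $\sqrt{v_h(s')/v_h(s)}$ bounds the probability by $2S^{3/2}e^{-L\Delta^2/2}\le\frac18$.

Some word avoids all three events. For that word, let $x_s=c_LQ_L(h)/v_h(s)$. By (9), $|x_s|\le12R/\xi$, and each entry of $Vx_s-e_s$ has modulus at most

$$\frac1{4S}+\frac{4\xi}{\sqrt{d_{\min}}}\le\frac1{2S}.$$

So $V(x_1,\dots,x_S)$ is within $\frac12$ of $I$ in spectral norm. It follows that $\sigma_S(V)\ge\xi/(24R\sqrt S)$. Padding shorter tests with ignored symbols completes the proof. ∎

## Appendix D

We prove Lemma 3.8 by the usual simultaneous diagonalization. Write $\approx$ for equality up to $K_1^{O(1)}\eta$. Denote the given array by $(\hat m,\hat M,(\hat M_{a,o}))$.

Let $U$ and $U'$ hold the top $S$ left and right singular vectors of $\hat M$. By Weyl's inequality, both $U^\top\hat MU'$ and $(U^\top B)(FU')$ have least singular value at least $K_1^{-2}/2$. Hence $G=U^\top B$ and its inverse have norm $K_1^{O(1)}$. Compute

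$$A_{a,o}=U^\top\hat M_{a,o}U'\,(U^\top\hat MU')^{-1}\approx GD_oT^aG^{-1},$$

$$H_o=\Big(\sum_a\pi(a)A_{a,o}\Big)\Big(\sum_{a,o'}\pi(a)A_{a,o'}\Big)^{-1}\approx GD_oG^{-1}.$$

For $g$ uniform on $[0,1]^\Omega$, let $\lambda_s=\sum_og_oO_s(o)$. Any two rows of $O$ differ by at least $2\Delta/q$ in some coordinate. So, with probability at least $\frac12$, the $\lambda_s$ are pairwise at least $\kappa=\Delta/(qS^2)$ apart.

Draw $\lceil\log_2(1/\delta)\rceil$ such vectors. Keep the one for which $H=\sum_og_oH_o$ has the best-separated eigenvalues. Since $G^{-1}HG\approx\operatorname{diag}(\lambda)$, Gershgorin's theorem matches these eigenvalues to the $\lambda_s$ up to $K_1^{O(1)}\eta$. With probability at least $1-\delta$, the chosen $\lambda_s$ are therefore $\kappa/2$ apart.

In that case, the eigenvalues of $H$ are real and simple. The eigenvalue equation shows that the eigenvectors of $G^{-1}HG$, suitably scaled, are $\approx e_s$. Form an eigenvector matrix $\hat G$ of $H$, with columns scaled so that $\hat G\mathbf 1=U^\top\hat m$. Since $U^\top\hat m\approx G\mathbf 1$, we get $\hat G\approx G$ up to column order.

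The diagonals of $\hat G^{-1}H_o\hat G$ and the matrices $\hat G^{-1}(\sum_oA_{a,o})\hat G$ now approximate the kernels. Projecting their rows onto the simplex proves the first claim.

For the second claim, $G'=U^\top B'$ is invertible because $U^\top\hat MU'$ is. The two displayed relations hold exactly with $(G',\theta')$ in place of $(G,\theta^*)$. The eigenvalues of $H$ are simple and $G'\mathbf 1=U^\top\hat m$, so $\hat G=G'$ up to column order. Thus any successful run returns exactly the kernels of $\theta'$. ∎

## Appendix E

We prove Theorem 3.9. Every use of Lemma 3.5 has $m\le2L+4$ and $1/\tau\le K_0^{O(1)}$. Consequently

$$4^w\le S^{O(k/\Delta^2)}(q/d_{\min})^{O(k)}. \tag{10}$$

Suppose we need the stationary mean of a window statistic bounded by $M$, to accuracy $\eta$. Use fresh windows separated by $O(t_{\rm mix}\log(2M/\eta))$ steps. Given the past, each value then has conditional mean within $\eta/2$ of the stationary mean. By Azuma's inequality, $O(M^2\eta^{-2}\log(2/\delta'))$ windows suffice with probability $1-\delta'$. This remains valid when the statistic is chosen from earlier data.

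First run Lemma 3.6. Answer each query by estimating $\mathbb E\psi_t^+$ to accuracy $1/(2K_0)$, with $\tau=1/(2K_0)$. By (2), the answers have the required tolerance.

Next estimate the means of (3). Lemma 3.7 and the bound $\|T^{-1}\|_\infty\le2^{k+1}$ allow us to apply Lemma 3.8 with $K_1=(2^kK_0/\pi_{\min})^{O(1)}$. Entrywise accuracy $\varepsilon K_1^{-C}$ is enough. A union bound and (10) give the stated trajectory length and running time. ∎

## Appendix F

We prove Theorem 3.10. Run Lemma 3.6 with exact answers, and replace each randomized test by its mean. This fixes $\beta_t$, $\varphi_t$, and $w$ independently of the data.

**Step 1: Discretization.** Replace each probability vector $x\in\mathbb R^b$ in $\theta$ by the normalization of $(1+\lfloor nbx_i\rfloor)_i$. The new entries are positive and at least $x_i/(1+1/n)$. Each hidden path contributes $2n$ factors to the likelihood, so $\ell_n$ falls by at most $2$. The parameter moves by at most $4S/n$. It therefore suffices to treat the resulting grid $\mathcal G$, which satisfies $\log|\mathcal G|\le(Sq|\mathcal A|)^{O(1)}\log n$.

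**Step 2: Predictive laws.** Cut the trajectory into blocks of $w+1$ observation–action pairs, allowing a shorter last block. Let $p_{i,\theta}$ be the law of block $i$ under $\theta$, given the observed past. Put $A_i=\sum_x\sqrt{p_{i,\theta}(x)p_{i,\theta^*}(x)}$.

By successive conditioning, $e^{(\ell_n(\theta)-\ell_n(\theta^*))/2}/\prod_iA_i$ has mean $1$. Also, $-\log A_i\ge\|p_{i,\theta}-p_{i,\theta^*}\|_1^2/8$. Hence, with probability at least $1-\delta/2$, all $\theta\in\mathcal G$ satisfy

$$\sum_i\|p_{i,\theta}-p_{i,\theta^*}\|_1^2\le4\big(\ell_n(\theta^*)-\ell_n(\theta)\big)+8\log(2|\mathcal G|/\delta). \tag{11}$$

**Step 3: Moments of a candidate.** Let $t_1,\dots,t_{n'}$ be the starts of the full blocks other than the first, so that $n'\ge n/(2w+2)$. Let $b_{i,\theta}$ be the law of $s_{t_i}$ under $\theta$, given the observed past. Define

$$B_\theta=\frac1{n'}\sum_i\beta_{t_i}b_{i,\theta}^\top,\qquad F_\theta(s,\cdot)=\mathbb E_\theta[\varphi_t^\top\mid s_t=s].$$

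The moments of $(B_\theta,F_\theta,\theta)$ are the averages over $i$ of the means of (3) under $p_{i,\theta}$. They therefore differ entrywise from the moments of $(B_{\theta^*},F,\theta^*)$ by at most

$$\eta=\frac{16^w}{\pi_{\min}}\Big(\frac1{n'}\sum_i\|p_{i,\theta}-p_{i,\theta^*}\|_1^2\Big)^{1/2}. \tag{12}$$

**Step 4: Conditioning.** Condition on the observations and actions up to $g$ blocks before $t_i$. By the tower property, $\beta_{t_i}b_{i,\theta^*}^\top$ has the same conditional mean as $\beta_{t_i}e_{s_{t_i}}^\top$. For some $g=O(t_{\rm mix}\log K)$, mixing puts this mean within $d_{\min}/(8K_0)$ of $B$ in spectral norm.

Apply Azuma's inequality entrywise in each residue class of $i$ modulo $g$. Under the stated bound on $n$, we get $\|B_{\theta^*}-B\|_2\le d_{\min}/(4K_0)$ with probability at least $1-\delta/2$. By Lemma 3.7, $B_{\theta^*}$ is then well conditioned.

If $\eta\le K_1^{-C}$, the second part of Lemma 3.8 gives $\operatorname{dist}(\theta^*,\theta)\le K_1^C\eta$. Otherwise, $\operatorname{dist}(\theta^*,\theta)\le4S\le4SK_1^C\eta$. Combining (10)–(12) proves the theorem. ∎

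## Appendix G

Both lower bounds use the following construction.

**Lemma G.1.** Let $W$ be stochastic, and let $O$ satisfy Assumption 3.2. Suppose $x\in\mathbb R^S$ has $\max_s|x_s|\le1\le\|x\|_1$ and, for some $H\ge1$,

$$x^\top D_{o_1}WD_{o_2}\cdots WD_{o_H}\mathbf 1=0\quad\text{for all }o_1,\dots,o_H. \tag{13}$$

For $\rho\in(0,1)$, put $\nu_\pm=(\mathbf 1\pm x/2)/S$ and $T_\pm=\rho W+(1-\rho)\mathbf 1\nu_\pm^\top$. Start both chains from the uniform law. Then:

1. Both stationary laws have entries at least $(1-\rho)/(2S)$, and the distance to stationarity after $t$ steps is at most $\rho^t$.
2. Any accuracy below $\frac12\min(1-\rho,4\Delta)$ on both HMMs requires $n\ge\rho^{-H}/2$.

*Proof.* Summing (13) over words gives $\sum_sx_s=0$, so $\nu_\pm$ are probability vectors. Each transition restarts the chain from $\nu_\pm$ with probability $1-\rho$. This gives the first claim.

Use the same restart times in both models. Given these times, the segments between restarts are independent. By (13), a segment of length at most $H$ has the same observation law in both models. A longer segment occurs with probability at most $n\rho^H$. This bounds the total variation distance between the two trajectory laws.

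Under the identity permutation, the transition error between the models is $(1-\rho)\|x\|_1\ge1-\rho$. Under any other permutation, the observation error is at least $4\Delta$. An estimator with the stated accuracy therefore distinguishes the models, which forces $n\rho^H\ge\frac12$. ∎

**Proof of Theorem 3.13.** Let $q=j+1$, and let $\mathcal P$ be the probability simplex on $\Omega$. The total variation ball of radius $\Delta$ about $p$ lies in $p+\Delta(\mathcal P-\mathcal P)$. The inequality of Rogers and Shephard (1957) gives $\operatorname{vol}(\mathcal P-\mathcal P)\le\binom{2j}j\operatorname{vol}(\mathcal P)\le4^j\operatorname{vol}(\mathcal P)$. A maximal packing thus contains $S=\lceil(4\Delta)^{-j}\rceil$ laws that are pairwise $\Delta$ apart. Take these as the $O_s$.

Put $H=\lfloor j/(24\Delta)\rfloor$. The symmetric tensors $O_s^{\otimes H}$ lie in a space of dimension

$$\binom{H+j}{j}\le\Big(\frac e{12\Delta}\Big)^j<S .$$

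A linear dependence among them, scaled to have largest absolute entry $1$, gives (13) with $W=I$.

Take $\rho=2^{2-k}\le\frac12$. The polynomial $r(z)=(1-z)(1-z/\rho)$ annihilates $T_\pm$. Its absolute coefficients sum to $2+2^{k-1}\le2^k$, so Assumption 3.3 holds. Lemma G.1 gives $n\ge\frac12\,2^{(k-2)H}$. Finally, $H\ge c\log S/(\Delta\log(1/\Delta))$. ∎

**Proof of Theorem 3.14.** For a large integer $M$, take the states $(t,i,o)$ with $0\le t,i<M$ and $o\in\Omega$. Thus $S=M^2q$. Let $P$ be the permutation that increases $t$ by one modulo $M$. Call a state *active* if $i\le t$, and *marked* if $i=t$.

Choose an even $q=\Theta(\log M)$ with $q\ge32\log S$. By Hoeffding's inequality, two random halves of $\Omega$ share more than $3q/8$ symbols with probability at most $e^{-q/16}$. Hence there are $S$ laws, each uniform on half of $\Omega$, that are pairwise at least $\frac14$ apart.

Give each unmarked state $z$ its own such law $R_z$. Give all marked states with first coordinate $t$ one further law $R^{(t)}$. With $u$ uniform on $\Omega$, define

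$$
O_z=u+\tfrac\alpha2(R_z-u)\quad(z\text{ unmarked}),\qquad
O_{(t,t,o)}=u+\tfrac\alpha2(R^{(t)}-u)+\tfrac12(\delta_o-u).
$$

These are probability laws. A state marked with $o$ gives that symbol mass at least $\frac12$, and every other state gives it at most $2/q$. Two unmarked states, or two states marked with the same symbol, are at least $\alpha/8$ apart. So Assumption 3.2 holds with $\Delta=\alpha/8$.

Define $W$ as follows. An active state $z$ with $t\le M-2$ moves to $Pz$ with probability $1-\alpha$. Otherwise it moves to $(t+1,t+1,o')$, where $o'$ has law

$$\mu_z=2u-(1-\alpha)R_{Pz}-\alpha R^{(t+1)} .$$

This is a probability law because every $R$ is at most $2u$. All other states move to $Pz$.

From an active $z$ with $t\le M-2$, the next state is active, and the next symbol has law

$$u+\tfrac\alpha2\big[(1-\alpha)R_{Pz}+\alpha R^{(t+1)}-u\big]+\tfrac\alpha2(\mu_z-u)=u .$$

By backward induction on $t$, the next $M-1-t$ symbols after any active state are independent and uniform.

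Take two distinct active states $z,z'$ with $t=0$, and put $x=W(z,\cdot)-W(z',\cdot)$. Then (13) holds with $H=M-1$. Also, $\max_s|x_s|\le1$ and $\|x\|_1\ge2(1-\alpha)\ge1$.

Apply Lemma G.1 with $\rho=1-\alpha$. Each row of $T_\pm$ puts mass at least $1-2\alpha$ on the image of its state under $P$, so $\|T_\pm-P\|_\infty\le4\alpha$. Accuracy $\alpha/5$ requires $n\ge\frac12(1-\alpha)^{-(M-1)}$, and $M=\Theta(\sqrt{S/\log S})$. ∎
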